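# One Round Suffices: The Cost of Auditing Overlapping Subgroups Under Partial Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

An auditor who wants to know a lender's error rates must pay for the outcomes of rejected applicants. Das et al. [1] determined the worst-case cost for disjoint groups and uniform prices. We determine the cost of reporting all subgroup error rates for **every** population, **every** family of overlapping subgroups and **every** price schedule.

With unit prices, the best accuracy that $n$ labels can buy is
$$\sup_{t>0}\ t\cdot\min\Big\{1,\sqrt{\mathrm{Ent}(t)/n}\Big\},$$
where $\mathrm{Ent}(t)$ is the metric entropy of the set of possible audit reports. Under a positivity condition, this formula is tight up to a factor polylogarithmic in $n$, with no dependence on the number of subgroups.

The lower bound holds for fully adaptive auditors. The upper bound is attained in polynomial time by an auditor who buys all labels in a single round. The same formula gives the minimax error of estimating any linear image of a bounded vector, in any norm, from noisy coordinates.

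## 1 Introduction

A classifier can treat each protected group fairly and still mistreat their intersections [2]. Fairness audits are therefore asked to cover large families of overlapping subgroups and to say which ones are harmed [3].

In lending, such audits are expensive. Repayment is recorded only for approved applicants, so the auditor must grant loans that the classifier refused and absorb the defaults. Das et al. [1] formalized this cost. Their algorithm, `RS-Audit`, uses the fact that group membership is visible before a label is bought, and it samples each group separately.

Separate sampling is wasteful when groups overlap, because one loan is evidence about every group that contains the borrower. Loans also differ in size and take years to mature. This raises two questions. What is the least that an audit of a given family can cost? And does reaching that cost require waiting for early outcomes before choosing later loans? We answer both.

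### 1.1 Our Contributions

- We characterize the audit cost of each instance by the metric entropy of its possible reports (Theorems 1 and 2, Corollary 3). The logarithmic loss depends only on how many labels the budget can buy.
- We show that **adaptivity improves accuracy by at most logarithmic factors**. Our algorithm, `Chain-Audit`, fixes all its purchases before seeing any outcome.
- We compare the full report with the single FAIR/UNFAIR verdict of [1]. On nondegenerate instances, the verdict saves at most a factor logarithmic in the number of subgroups, apart from the cost of auditing one group (Theorem 4).
- We obtain a minimax theorem for all linear estimation problems over the cube (Theorem 5).

### 1.2 Important Remarks on Our Contributions

- Das et al. close by proposing the study of non-uniform costs and of unknown classifiers from a known class. Our results cover the first, and Remark 1 covers a version of the second.
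- The lower bound is a short application of Fano's inequality. The main work is to show that this bound is always attainable. Entropy does not say *where* to sample, and our proof extracts a sampling design from it.
- The guarantees are specific to the instance but worst-case over the unknown outcomes of rejected applicants. We have not optimized the constants or the powers of the logarithm, which are large.

### 1.3 Related work

**Fairness Audit.** Kearns et al. [2] and Cherian and Candès [3] audit rich families from an i.i.d. labeled sample. Ajarra and Basu [4] study multi-group audits that query the model. Liu, Molinari and Velez [5] study identification under selective labels. The cost model used here is that of [1].

**Entropy and Experimental Design.** Metric entropy classically determines minimax rates when the loss is comparable to the information distance [6]. Here the loss is an arbitrary seminorm, and the auditor chooses the information distance by choosing a design.

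The closest entropy result is by Hu, Peale and Reingold [7]. For passive sampling and bounded tests, they place the sample complexity between the entropy and $\varepsilon^{-2}$ times the entropy, at scales near $\varepsilon$. Classical optimal design [8] controls the largest variance, which can lose the logarithm of the number of groups (Example 3). Katz-Samuels et al. [9] avoid such union bounds in linear bandits by minimizing a Gaussian width.

For other randomized linear problems, adaptivity can give polynomial gains [10]. We know of no earlier characterization, up to logarithms of the budget, for arbitrary families and adaptive sampling.

**Techniques.** We use chaining with truncation [11], multiplicative weights [12] and Maurey's empirical method [13]. Thresholding empirical averages at many scales resembles an argument of Haviv and Regev [14]. Our martingale step is related to proofs of entropy duality [15].

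**General Notations.** $H$ and $I$ denote Shannon entropy and mutual information, in nats. The letter $C$ and the symbols $O,\Omega,\asymp$ involve absolute constants only. Products and quotients of vectors are coordinatewise, with $0/0=0$.

## 2 Problem Formulation

An individual is a triple $(X,A,Y)$. The *profile* $A$ lies in a finite set $\mathcal A$ and collects the attributes that the auditor sees for free. The outcome is $Y\in\{0,1\}$, and the decision is $f=f(X,A)\in\{0,1\}$. Let $\mathcal G$ be any family of subsets of $\mathcal A$, each of positive probability. For $g\in\mathcal G$, put
$$p_{y|g}=\mathbb P[f=1,Y=y\mid A\in g],\qquad q_{y|g}=\mathbb P[Y=y\mid A\in g],\qquad \rho_{y|g}=p_{y|g}/q_{y|g}.$$
Thus $\rho_{1|g}$ and $\rho_{0|g}$ are the true and false positive rates of $g$.

**Definition 1 (Audit Report).** An auditor produces an *$(\varepsilon,\delta)$-report* if, with probability at least $1-\delta$, it estimates all the rates $\rho_{y|g}$ simultaneously to within $\varepsilon$.

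Let $\Delta=\max_{y,g,g'}|\rho_{y|g}-\rho_{y|g'}|$. The *$(\gamma,\varepsilon,\delta)$-fairness audit* of [1] distinguishes $\Delta\le\gamma$ from $\Delta>\gamma+\varepsilon$ with probability at least $1-\delta$. An $(\varepsilon/4,\delta)$-report does this for every $\gamma$ and every subfamily at once.

**Partial Feedback:** As in [1], past data is free and plentiful. We therefore take as known the law of $(X,A)$ and the conditional law of $Y$ among approved individuals. The outcomes of rejected individuals are unknown and unrestricted. The auditor may wait for a rejected individual with a chosen profile and buy that individual's label.

**Cost model:** A label with profile $a$ costs $c_{feat}(a)+c_{lab}(a)\mathbf 1\{Y=0\}$, where both prices are nonnegative. Write $c(a)=c_{feat}(a)+c_{lab}(a)$, and assume $c_{\min}=\min_a c(a)>0$. The *audit cost* is the expected total payment, maximized over the unknown outcome law. An auditor is *one-round* if it fixes how many labels to buy for each profile before seeing any of them.

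The known quantities form the *instance*. The black-box model of [1] is the case of singleton groups and constant prices. Our question is the following.

> *For a given instance, what is the smallest cost of an $(\varepsilon,\delta)$-report?*

## 3 Our Results

We make one positivity assumption, which can be checked from past data.

**Assumption 1.** $p_{y|g}\ge\alpha>0$ for all $y$ and $g$.

Discard the profiles that are never rejected. Define
$$b_g(a)=\mathbb P[A=a,\ f=0\mid A\in g],\qquad \theta(a)=2\,\mathbb P[Y=1\mid A=a,\ f=0]-1 .$$
The vectors $b_g$ are known, while $\theta$ is an unknown point of the cube $Q=[-1,1]^{\mathcal A}$. We have
$$q_{1|g}=p_{1|g}+\tfrac12\big(\|b_g\|_1+\langle b_g,\theta\rangle\big). \tag{1}$$
On $[p,1]$, the map $q\mapsto p/q$ has slope between $\alpha$ and $1/\alpha$ in absolute value. So producing a report amounts to estimating every $\langle b_g,\theta\rangle$.

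**Definition 2 (Report Entropy).** Let $\mathrm{Ent}_c(t)$ be the logarithm of the largest number of points of $Q$ that are supported on $\{a:c(a)\ge c\}$ and pairwise satisfy $\max_g|\langle b_g,\theta-\theta'\rangle|>t$. Set
$$\mathfrak C(\varepsilon)=\sup_{c>0}\ \sup_{t\ge\varepsilon}\ \frac{c\,t^2\,\mathrm{Ent}_c(t)}{\varepsilon^2}.$$

**Theorem 1.** *Let $\varepsilon>0$, $\delta\in(0,1)$ and $L=\ln(3+\mathfrak C(\varepsilon)/c_{\min})$. The one-round algorithm `Chain-Audit` produces a $(CL^5\varepsilon/\alpha,\ \delta)$-report with*
$$\mathtt{cost}\le C L^{11}\ln(2L/\delta)\,\mathfrak C(\varepsilon).$$
*Its expected number of arithmetic operations is polynomial in $|\mathcal A|$, $|\mathcal G|$, $\mathfrak C(\varepsilon)/c_{\min}$ and $\ln(1/\delta)$.*

**Theorem 2 (Lower Bound).** *On every instance, every adaptive auditor that produces an $(\alpha\varepsilon/8,\ 1/4)$-report has cost at least $\mathfrak C(\varepsilon)/6$.*

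The proofs are in Appendices A.2 and A.3. Together they determine what a given budget can buy.

**Corollary 3.** *Let $\varepsilon^*(B)$ be the best accuracy achievable at cost $B$ with $\delta=1/4$, and let*
$$r(B)=\sup_{c,\,t>0}\ t\cdot\min\Big\{1,\sqrt{c\,\mathrm{Ent}_c(t)/B}\Big\}.$$
*Then*
$$\frac{\alpha}{24}\,r(B)\ \le\ \varepsilon^*(B)\ \le\ \frac C\alpha\,\ln^{11}(3+B/c_{\min})\;r(B),$$
*and one round suffices for the upper bound.*

Next we compare the report with a single verdict (proof in Appendix A.4). Let $\bar c=\min_g\sum_a b_g(a)c(a)$.

**Theorem 4.** *Suppose that some $\theta^\circ\in\frac12Q$ has $\Delta=0$. If a $(0,\varepsilon,1/4)$-fairness audit has cost $V$, then there is a one-round $(72\varepsilon/\alpha^3,\ 1/4)$-report of cost at most $\ln(8|\mathcal G|)\,(4V+\bar c/\varepsilon^2)$.*

Finally, the main argument is not specific to fairness.

**Theorem 5.** *Let $T$ be a linear map from $\mathbb R^d$ to a normed space. Let $\mathrm{Ent}(t)$ be the logarithm of the $t$-packing number of $T([-1,1]^d)$. A query to coordinate $a$ of an unknown $\theta\in[-1,1]^d$ returns a fresh random sign with mean $\theta_a$. With $n$ expected adaptive queries and success probability $3/4$, the minimax error of estimating $T\theta$ lies between $r/C$ and $C\ln^9(n+3)\,r$, where*
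$$r=\sup_{t>0}\ t\cdot\min\Big\{1,\sqrt{\mathrm{Ent}(t)/n}\Big\}.$$
*Nonadaptive queries attain the upper bound.*

**Remark 1 (Unknown classifiers).** Suppose the labels must also serve to audit a classifier that will be chosen later from a known class $\mathcal F$ of functions of the profile. Add the vectors $b_g\cdot\mathbf 1\{f'=1\}$, for $f'\in\mathcal F$, to Definition 2. For each $f'$, the numerators $p_{y|g}$ are affine in the added functionals, and the denominators are unchanged. So Theorems 1 and 2 hold, with other constants, for the joint report on $\mathcal F\cup\{f\}$.

## 4 Fairness Audit for Overlapping Subgroups

The algorithm treats each dyadic range of prices separately, so we describe it for unit prices. Let $\mathcal V\subset\mathbb R^{\mathcal A}$ be finite, and put $\|\theta\|_{\mathcal V}=\max_{b\in\mathcal V}|\langle b,\theta\rangle|$. Let $\mathrm{Ent}(t)$ be the logarithm of the largest size of a subset of $Q$ with pairwise distances greater than $t$.

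**Proposition 6.** *Suppose that $n,\varepsilon>0$ and*
$$t^2\,\mathrm{Ent}(t)\le n\varepsilon^2\quad\text{for all }t\ge\varepsilon. \tag{2}$$
*Then one round of $O(n\ln^{10}(n+3))$ expected labels estimates all $\langle b,\theta\rangle$, $b\in\mathcal V$, to within $O(\varepsilon\ln^4(n+3))$ with probability at least $0.99$. The design is found in time $\mathrm{poly}(|\mathcal A|,|\mathcal V|,n)$, without knowing $n$.*

### 4.1 `Chain-Audit`: Reweighting and Chaining

For $\tau\in\mathbb R_{\ge0}^{\mathcal A}$, define
$$\Phi_\tau(z)=\sum_a\phi_{\tau_a}(z_a),\qquad \phi_s(x)=\frac{x^2}{s+|x|}.$$
This measures how hard $\langle z,\theta\rangle$ is to estimate when sampling effort is proportional to $\tau$. Well-sampled coordinates contribute variance, and poorly sampled ones contribute bias.

The function $\phi_s(x)$ is even and convex in $x$, and nonincreasing in $s$. It satisfies
$$\phi_s(x+x')\le2\phi_s(x)+2\phi_s(x'),\qquad \phi_{s/2}\le2\phi_s,\qquad |x|\le\phi_s(x)+s. \tag{3}$$
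Moreover, if $\Phi_\tau(z)>h>0$, then
$$u=\frac{h}{\Phi_\tau(z)}\cdot\frac{z}{\tau+|z|}\quad\text{satisfies}\quad u\in Q,\quad\langle z,u\rangle=h,\quad\sum_a\tau_au_a^2\le h. \tag{4}$$

Rescale $\mathcal V$ and $\varepsilon$ so that $\max_{b\in\mathcal V}\|b\|_1=1$. This preserves (2). For a guess $n\ge1$, set
$$\ell=\lceil200\ln(n+2)\rceil,\quad m=2^{22}\ell^9n,\quad h=2^{12}\ell^3\varepsilon,\quad R_k=2^{k+2},\quad\beta_k=h/R_k .$$
Let $k^*$ be the least $k$ with $R_k\ge\ell m$. Then $k^*+1\le\ell$.

**Algorithm 1: `Design`$(\mathcal V,n,\varepsilon)$.** Start with $\sigma^{-1}=0$. The partition $\mathcal P_0$ has the single cell $\mathcal V$, with center $0$. For each level $k=0,\dots,k^*$, initialize $\pi$ to the uniform distribution on $\mathcal A$, and repeat the following at most $T_0=\lceil m\log_2(2|\mathcal A|)\rceil$ times.

1. Set $\tau=\beta_k(\sigma^{k-1}+m\pi)$.
2. **Check.**
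   - For $k=0$, pass if $\Phi_\tau(b)\le h$ for all $b\in\mathcal V$.
   - For $k\ge1$, greedily pick in each cell of $\mathcal P_{k-1}$ a maximal subset whose pairwise differences have $\Phi_\tau>h$. Pass if each of these subsets has at most $e^{R_k/2}$ points.
3. **If the check passes,** set $\sigma^k=\sigma^{k-1}+m\pi$ and $\tau^k=\tau$. For $k\ge1$, form $\mathcal P_k$ by assigning each $b$ to a picked point $b'$ of its cell with $\Phi_\tau(b-b')\le h$. The picked points are the new centers. Move to the next level.
4. **Otherwise,** compute gains $\eta\in[0,1]^{\mathcal A}$ as follows, multiply each $\pi_a$ by $2^{\eta_a}$, and normalize.
   - For $k=0$, take $\eta=u^2$, with $u$ given by (4) for a violating vector.
   - For $k\ge1$, keep a set $\mathcal S$ of $\lceil e^{R_k/2}\rceil$ picked points from a violating cell, whose center is $o$. Take
$$\eta_a=\min\Big\{1,\ \frac{4}{\tau_a|\mathcal S|}\sum_{b\in\mathcal S}\phi_{\tau_a}(b_a-o_a)\Big\}.$$

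`Design` fails if some level never passes.

**Algorithm 2: `Chain-Audit`.** Run `Design` with $n=1,2,4,\dots$ until it succeeds, and put $\sigma=\sigma^{k^*}$. Independently for each $a$, buy $\mathrm{Poisson}(\sigma_a)$ labels of profile $a$. Let $D_a$ be the number of ones minus the number of zeros, divided by $\sigma_a$.

For $b\in\mathcal V$, let $o_k(b)$ be the center of its cell in $\mathcal P_k$, and let $z^k=o_k(b)-o_{k-1}(b)$. Estimate $\langle b,\theta\rangle$ by
$$\sum_{k=1}^{k^*}\Big\langle\frac{z^k\,\tau^k}{\tau^k+|z^k|},\ D\Big\rangle .$$

**Remark 2 (Why entropy yields a design).** If a level never passes, the reweighting finds many hard-to-detect perturbations of $\theta$ that are spread evenly over the profiles. Because they are spread evenly, many independent ones can be added, with random signs, inside a slightly enlarged cube. By (2), the sum has a short description, which carries little information about any single summand. Appendix A.1 turns this into a compression of the points in $\mathcal S$ that their separation rules out.

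## 5 Examples

All prices in this section equal one.

**Example 1 (Disjoint groups).** Take singleton groups with rejection rates at least $1/4$. Then $\mathrm{Ent}(1/4)\ge|\mathcal A|\ln2$ and $\mathrm{Ent}(t)\le|\mathcal A|\ln(1+2/t)$. So $\mathfrak C(\varepsilon)\asymp|\mathcal A|/\varepsilon^2$ for $\varepsilon\le1/4$, which agrees with `RS-Audit`.

**Example 2 (A shared core).** Suppose $M$ vectors $b_g$ each put weight $1/4$ on a common profile and weight $\kappa\le1/4$ on a private one. For $\varepsilon\le\kappa$, the scales $t\asymp1$ and $t\asymp\kappa$ dominate, and $\mathfrak C(\varepsilon)\asymp(1+M\kappa^2)/\varepsilon^2$. At $\kappa=M^{-1/2}$, all $M$ groups can be audited for about the price of one. Separate sampling costs $M/\varepsilon^2$.

**Example 3 (Variance is the wrong objective).** Take $2M$ equally likely profiles, each rejected half the time. Let $\mathcal G$ consist of the first $M$ singletons and all halves of the other $M$ profiles. For small $\varepsilon$, the whole family and each block alone have $\mathfrak C(\varepsilon)\asymp M/\varepsilon^2$. The design that minimizes the largest variance gives the second block only an $O(1/M)$ share of the labels, so it needs $\Omega(M^2/\varepsilon^2)$ in total.

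## 6 Conclusion and Future Work

Up to logarithms of the budget, the accuracy of a subgroup audit is determined by the entropy of its report, and one batch of loans achieves it. Three questions remain open:

- What is the true power of the logarithm?
- What does a single verdict cost when $\mathcal G$ is exponentially large? Theorem 4 leaves a factor $\ln|\mathcal G|$.
- Can the design be computed from an optimization oracle for $\mathcal G$, without listing the groups?

## Appendix A: Proofs

### A.1 From Entropy to Compression

Throughout this subsection, $\max_{b\in\mathcal V}\|b\|_1=1$, $\varepsilon<1$, $n\ge1$, and (2) holds. The cube has $\mathcal V$-diameter $2$, so (2) at $t=1$ gives $n\varepsilon^2\ge\ln2$. The choice of $\ell$ then ensures
$$4\ell e^{-\ell}\le\varepsilon,\qquad\log_2(8/\varepsilon)\le\ell,\qquad e^{-\ell/2}\le1/m .$$

Let $\mathcal K=\mathrm{conv}(\mathcal V\cup-\mathcal V)$. Every $b\in2\mathcal K$ satisfies $\|b\|_1\le2$ and $|\langle b,\cdot\rangle|\le2\|\cdot\|_{\mathcal V}$. All random variables in this subsection take finitely many values.

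Call a random vector $u$ **$v$-flat** if $u\in Q$ and $\mathbb Eu_a^2\le v$ for every $a$. For a random vector $b$, define
$$\Psi_v(b)=\max\{\mathbb E\langle b,u\rangle:\ u\text{ is }v\text{-flat and jointly distributed with }b\}.$$
The maximum exists because $u$ may be replaced by $\mathbb E[u\mid b]$.

**The superposition.** Let $b\in2\mathcal K$ be random, and let $u$ be $v$-flat with $0<v\le1$. Put $K=\lceil1/v\rceil$. Take independent copies $(b_j,u_j)$ of $(b,u)$ and independent uniform signs $s_j$, for $j\le K$. Write $Z_j=(b_j,u_j,s_j)$. Let $\xi$ be $\sum_js_ju_j$ with each coordinate clipped to $[-\ell,\ell]$.

Each coordinate of $\sum_{j\ge2}s_ju_j$ has variance at most $1$. By Bernstein's inequality, its absolute value exceeds $x\ge6$ with probability at most $2e^{-x}$. So, given $Z_1$, clipping changes each coordinate by at most $2e^{1-\ell}\le\varepsilon$ in expectation. Hence
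$$\mathbb E\,s_1\langle b_1,\xi\rangle\ge\mathbb E\langle b,u\rangle-2\varepsilon,\qquad\mathbb E\xi_a^2\le K\,\mathbb Eu_a^2. \tag{5}$$

For $t\ge\varepsilon$, fix a maximal $t$-separated subset of $Q$. Let $N_t$ be its point nearest to $\xi/\ell$, with ties broken by a fixed rule. Then
$$\|\xi-\ell N_t\|_{\mathcal V}\le\ell t,\qquad H(N_t)\le n\varepsilon^2/t^2. \tag{6}$$
The $Z_j$ are i.i.d., and $\xi$ is symmetric in them. So every function $F$ of $\xi$ satisfies
$$I(F;Z_1)\le H(F)/K. \tag{7}$$

**Lemma 7.** *For random $b\in2\mathcal K$ and $0<v\le1$, we have $\Psi_v(b)\le3\ell\varepsilon+12\ell^2\varepsilon\sqrt{nv}$.*

*Proof.* Form the superposition for an optimal $u$. Consider $t=\varepsilon,2\varepsilon,4\varepsilon,\dots$, noting that $N_t$ is constant once $t\ge2$.

Let $F=N_t-N_{2t}$. Then $\|F\|_{\mathcal V}\le3t$, and $I(F;Z_1)\le2n\varepsilon^2v/t^2$ by (6) and (7). Under the product of the laws of $F$ and $Z_1$, the quantity $s_1\langle b_1,F\rangle$ has mean zero and is bounded by $6t$. Pinsker's inequality gives
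$$\mathbb E\,s_1\langle b_1,F\rangle\le6t\sqrt{2I(F;Z_1)}\le12\varepsilon\sqrt{nv}.$$
Summing over at most $\ell$ scales gives $\mathbb E\,s_1\langle b_1,\ell N_\varepsilon\rangle\le12\ell^2\varepsilon\sqrt{nv}$. Replacing $\ell N_\varepsilon$ by $\xi$ costs at most $2\ell\varepsilon$, and (5) finishes the proof. ∎

The next lemma shows that a large correlation can be witnessed using little information about $b$.

**Lemma 8.** *Let $b\in2\mathcal K$ be random, and let $e^{-\ell/2}\le v\le1$. If $\Psi_v(b)\ge14\ell^2\varepsilon$, then there is a $v$-flat $w$ with*
$$I(w;b)\le2^8\ell^3nv\qquad\text{and}\qquad\mathbb E\langle b,w\rangle\ge\Psi_v(b)/(2\ell^2).$$

*Proof.* We first describe one halving step. Suppose $u$ is $v$-flat and $\|u\|_\infty\le\mu\le1$.

Form the superposition for $(b,u/\mu)$, with flatness parameter $\min\{1,v/\mu^2\}$. Then $K\ge\mu^2/v$. Put $t=\varepsilon/\mu$ and
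$$\hat\xi=\mathbb E[\xi\mid N_t],\qquad y=\mu s_1\hat\xi,\qquad u'(b_1)=\mathbb E[y\mid b_1].$$
These objects have three properties.

*(a) Correlation is preserved.* By (6) and convexity, $\|\xi-\hat\xi\|_{\mathcal V}\le2\ell t$. With (5), this gives
$$\mathbb E\langle b,u'(b)\rangle\ge\mathbb E\langle b,u\rangle-5\ell\varepsilon.$$

*(b) Information is small.* By (6) and (7),
$$I(y;b_1)\le I(N_t;b_1\mid s_1)\le I(N_t;Z_1)\le n\mu^2/K\le nv.$$

*(c) Second moments do not grow.* Let $G=\sum_js_ju'_a(b_j)$. By orthogonality and symmetry, both $\mathbb EG^2$ and $\mathbb E[\mu\hat\xi_aG]$ equal $K\,\mathbb E(u_a')^2$. Cauchy–Schwarz and (5) give
$$K\,\mathbb E(u_a')^2\le\mu^2\,\mathbb E\hat\xi_a^2\le K\,\mathbb Eu_a^2.$$
Hence $\mathbb E(u'_a)^2\le v$.

Now, given $b$, draw $J=2^8\ell^3$ independent samples from the law of $y$ given $b_1=b$. Let $\bar y$ be their average. By (b) and conditional independence, $I(\bar y;b)\le Jnv$.

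Call a coordinate $a$ *bad* if $|\bar y_a-u'_a|>\mu/8$. Since $\|y\|_\infty\le\mu\ell$, Hoeffding's inequality shows that, given $b$, each coordinate is bad with probability at most $2e^{-J/(128\ell^2)}\le e^{-\ell}$. Define
$$\tilde w_a=\bar y_a\mathbf 1\{|\bar y_a|>\mu/4\},\qquad u^+_a=(u'_a-\tilde w_a)\,\mathbf 1\{a\text{ is not bad}\}.$$

If $a$ is not bad, then $|\tilde w_a|\le2|u'_a|$ and $|u_a^+|\le\min\{|u'_a|,\mu/2\}$. So $u^+$ is $v$-flat, with $\|u^+\|_\infty\le\mu/2$. Also $\|\tilde w\|_\infty\le\ell$ and $\mathbb E\tilde w_a^2\le4v+\ell^2e^{-\ell}\le5v$, so $\tilde w/\ell$ is $v$-flat.

Bad coordinates contribute at most $4\ell e^{-\ell}\le\varepsilon$ to $\mathbb E\langle b,u'-\tilde w-u^+\rangle$, and the others contribute zero. With (a), we obtain
$$\mathbb E\langle b,u\rangle\le\mathbb E\langle b,\tilde w\rangle+\mathbb E\langle b,u^+\rangle+6\ell\varepsilon.$$

Start from an optimal $u$ with $\mu=1$. Repeat the step with $(u^+,\mu/2)$ until $\mu\le\varepsilon$. This takes at most $\ell$ steps, and the last remainder has correlation at most $2\varepsilon$ with $b$. Therefore some step has
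$$\mathbb E\langle b,\tilde w\rangle\ge\frac{\Psi_v(b)-7\ell^2\varepsilon}{\ell}\ge\frac{\Psi_v(b)}{2\ell}.$$
Take $w=\tilde w/\ell$ from that step. ∎

**Lemma 9.** *Let $b\in\mathcal K$ and $U_0$ be jointly distributed, and let $e^{-\ell/2}\le v\le1$. There is a random variable $U$, which includes $U_0$, such that*
$$I(U;b\mid U_0)\le2^{16}\ell^9nv\qquad\text{and}\qquad\Psi_v\big(b-\mathbb E[b\mid U]\big)\le2^7\ell^3\varepsilon.$$

*Proof.* Let $z_i=b-\mathbb E[b\mid U_i]\in2\mathcal K$ and $\psi_i=\Psi_v(z_i)$. Stop if $\psi_i\le2^7\ell^3\varepsilon$. Otherwise generate $w_{i+1}$ from $z_i$ by Lemma 8, using fresh randomness, and set $U_{i+1}=(U_i,w_{i+1})$. Each step adds information
$$I(w_{i+1};b\mid U_i)\le I(w_{i+1};b,U_i)=I(w_{i+1};z_i)\le2^8\ell^3nv.$$

We claim that, within $T=2^8\ell^5$ steps of any index, the process stops or $\psi$ halves. Since $\psi_0\le2$, the claim bounds the number of steps by $\ell T$ and proves the lemma.

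Suppose the claim fails, and renumber the starting index as $0$. Let
$$W=\sum_{i<T}\big(w_{i+1}-\mathbb E[w_{i+1}\mid U_i]\big).$$
Because $z_0-\mathbb E[z_0\mid U_i]=z_i$, we have
$$\mathbb E\langle z_0,W\rangle=\sum_{i<T}\mathbb E\langle z_i,w_{i+1}\rangle\ge\frac{T\psi_0}{4\ell^2}. \tag{8}$$

Each $W_a$ is a sum of martingale differences, so $\mathbb EW_a^2\le Tv$. Also $|W_a|\le2T$. Put $\lambda=\sqrt{T\ell}=T/(16\ell^2)$. The Azuma–Hoeffding inequality gives $\mathbb P[|W_a|>\lambda]\le2e^{-\ell/2}$.

Split $W=W'+W''$, where $W'$ keeps the coordinates of absolute value at most $\lambda$. Then $W'/\lambda$ is $v$-flat, so $\mathbb E\langle z_0,W'\rangle\le\lambda\psi_0$. The vector $W''/(2T)$ is $2e^{-\ell/2}$-flat, so Lemma 7 gives $\mathbb E\langle z_0,W''\rangle\le2T\cdot4\ell\varepsilon$. Since $\psi_0>2^7\ell^3\varepsilon$,
$$\mathbb E\langle z_0,W\rangle\le\lambda\psi_0+8T\ell\varepsilon\le\frac{T\psi_0}{8\ell^2}.$$
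This contradicts (8). ∎

### A.2 Performance of `Chain-Audit`

**Lemma 10.** *Under the assumptions of Appendix A.1, `Design` succeeds.*

*Proof.* Suppose level $k$ fails in all $T_0$ rounds. Write $R=R_k$, and mark the objects of round $i$ with the superscript $(i)$.

*The gains are spread evenly.* In each round, $\sum_a\tau_a\eta_a\le8h$. For $k=0$ this follows from (4). For $k\ge1$ we have $\tau\ge\tau^{k-1}/2$, so (3) gives $\Phi_\tau(b-o)\le2h$ throughout the cell.

Since $\tau\ge\beta_km\pi$, it follows that $\langle\pi,\eta\rangle\le8R/m$. As $2^x\le1+x$ on $[0,1]$, the total unnormalized weight grows by a factor of at most $e^{8R/m}$ per round. Comparing the weight of one profile with the total gives, for every $a$,
$$\frac1{T_0}\sum_i\eta_a^{(i)}\le\frac{\log_2|\mathcal A|}{T_0}+\frac{8R}{m\ln2}\le\frac{12R}{m}. \tag{9}$$
Put $v=\min\{1,12R/m\}\ge e^{-\ell/2}$, and let $i$ be a uniformly random round.

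*Level $0$.* Let $b^{(i)}$ be the violating vector, and let $u^{(i)}$ be the vector from (4). By (9), $u^{(i)}$ is $v$-flat. So Lemma 7 gives
$$h=\mathbb E\langle b^{(i)},u^{(i)}\rangle\le3\ell\varepsilon+12\ell^2\varepsilon\sqrt{48n/m}<h,$$
a contradiction.

*Level $k\ge1$.* Given $i$, let $b$ be uniform on $\mathcal S^{(i)}$. Lemma 9, with $U_0=i$, gives a variable $U$ such that $z=b-\mathbb E[b\mid U]$ satisfies
$$I(U;b\mid i)\le\frac{3R}{16},\qquad\Psi_v(z)\le\frac h{32}. \tag{10}$$

Let $u=z/(\tau^{(i)}+|z|)$. Condition on $i$ and drop the superscript. We have $z=(b-o)-\mathbb E[b-o\mid U]$. So (3) and Jensen's inequality give
$$\mathbb E\,\phi_{\tau_a}(z_a)\le4\,\mathbb E\,\phi_{\tau_a}(b_a-o_a).$$
Since $u_a^2\le\min\{1,\phi_{\tau_a}(z_a)/\tau_a\}$, we get $\mathbb E[u_a^2\mid i]\le\eta_a^{(i)}$. By (9), $u$ is $v$-flat. Therefore
$$\mathbb E\,\Phi_{\tau^{(i)}}(z)=\mathbb E\langle z,u\rangle\le h/32.$$

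By Markov's inequality, $\Phi_{\tau^{(i)}}(b-\mathbb E[b\mid U])\le h/4$ with probability at least $7/8$. By (3) and separation, at most one point of $\mathcal S^{(i)}$ is this close to $\mathbb E[b\mid U]$. So $U$ identifies $b$ with probability at least $7/8$. Since $R\ge8$, Fano's inequality gives
$$I(U;b\mid i)\ge\tfrac78\cdot\tfrac R2-\ln2\ge\tfrac R4.$$
This contradicts (10). ∎

**Lemma 11.** *Sample with Poisson intensities $\sigma$, and suppose $\tau\le\beta\sigma$ with $\beta>0$. For a vector $z$, let $\tilde z=z\tau/(\tau+|z|)$. For every $R>0$, with probability at least $1-2e^{-R}$,*
$$|\langle\tilde z,D\rangle-\langle z,\theta\rangle|\le2\Phi_\tau(z)+\beta R.$$

*Proof.* The bias is at most $\|z-\tilde z\|_1=\Phi_\tau(z)$.

The numbers of ones and zeros at profile $a$ are independent Poisson variables with means $\sigma_a(1\pm\theta_a)/2$. We have $|\tilde z_a|\le\tau_a\le\beta\sigma_a$, and $e^x-1-x\le x^2$ for $|x|\le1$. Hence
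$$\ln\mathbb E\exp\big(\pm\langle\tilde z,D-\theta\rangle/\beta\big)\le\sum_a\frac{\tilde z_a^2}{\beta^2\sigma_a}\le\frac{\Phi_\tau(z)}\beta.$$
Markov's inequality completes the proof. ∎

**Proof of Proposition 6.** If $\varepsilon\ge\max_b\|b\|_1$, output zero and buy nothing. Otherwise rescale as in Section 4.1. Then $\varepsilon<1$, and (2) forces $n\ge\ln2$. By Lemma 10, the doubling stops at a guess of at most $2n$. Each round of `Design` takes polynomial time.

Consider the parameters of the successful run. The expected number of labels is $\|\sigma\|_1\le\ell m=O(n\ln^{10}(n+3))$.

By induction, $\mathcal P_k$ has at most $e^{R_k}$ cells, so there are at most $e^{R_k}$ vectors $z^k$. The point $o_k(b)$ lies in the level-$(k-1)$ cell of $b$, so $\Phi_{\tau^k}(z^k)\le2h$.

Apply Lemma 11 with $\tau=\tau^k$, $\beta=\beta_k$ and $R=2R_k$. Except with probability $2\sum_{k\ge1}e^{-R_k}<0.01$, every $\langle z^k,\theta\rangle$ is estimated to within $6h$. Finally, (3) gives
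$$\|b-o_{k^*}(b)\|_1\le h+\beta_{k^*}\ell m\le2h.$$
The total error is at most $6\ell h=O(\varepsilon\ln^4(n+3))$. ∎

**Proof of Theorem 1.** Let $B=\mathfrak C(\varepsilon)$. Ignore the largest set of the form $\{a:c(a)\ge c\}$ that has mass at most $\varepsilon$ under every $b_g$. This adds error at most $\varepsilon$.

Every remaining price $c$ has $\mathrm{Ent}_c(\varepsilon)\ge\ln2$, so $c\le B/\ln2$. The remaining profiles therefore fall into $O(L)$ price classes $[c,2c)$ with $c\ge c_{\min}$.

The restrictions of the $b_g$ to one class satisfy (2) with $n=B/c$. Proposition 6 estimates them to within $O(L^4\varepsilon)$ at cost $O(L^{10}B)$. Make $O(\ln(2L/\delta))$ independent copies of each purchase, all in the same round, and take medians. Then add the estimates over the classes.

With probability at least $1-\delta$, every $\langle b_g,\theta\rangle$ is now known to within $O(L^5\varepsilon)$. Compute the $q_{y|g}$ from (1), clip them to $[p_{y|g},1]$, and output the ratios. ∎

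### A.3 Lower Bound and Consequences

**Proof of Theorem 2.** Fix $c$, a scale $t\ge\varepsilon$, and a packing $\theta^1,\dots,\theta^M$ as in Definition 2, with $M\ge2$. Choose $j$ uniformly and set $\theta=(\varepsilon/2t)\,\theta^j$. Among rejected individuals, let $Y$ be independent of $X$ given $A$.

By (1), any two choices of $j$ differ by more than $\alpha\varepsilon/4$ in some rate $\rho_{1|g}$. So the report identifies $j$ with probability at least $3/4$. With $H_2$ the binary entropy, Fano's inequality gives
$$I(j;\text{transcript})\ge\ln M-H_2(\tfrac14)-\tfrac14\ln(M-1)\ge\tfrac16\ln M.$$

This information is at most the average KL divergence from the transcript law under $\theta=0$. A label of profile $a$ contributes at most $\theta_a^2$ to that divergence. The contribution is zero if $c(a)<c$, and at most $\varepsilon^2/(4t^2)$ otherwise.

By the chain rule, the auditor buys in expectation at least $2t^2\ln M/(3\varepsilon^2)$ labels with $c(a)\ge c$. Each is a default with probability at least $1/4$, so its expected price is at least $c/4$. Taking the supremum over $c$ and $t$ proves the theorem. ∎

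**Proof of Corollary 3.** Note that $\mathfrak C(\lambda\varepsilon)\le\mathfrak C(\varepsilon)/\lambda^2$ for $\lambda\ge1$.

If $\varepsilon<r(B)$, then $\mathfrak C(\varepsilon)>B$, so $\mathfrak C(\varepsilon/3)>6B$. Theorem 2 gives the lower bound.

If $\varepsilon>r(B)$, then $\mathfrak C(\varepsilon)\le B$. Apply Theorem 1 at $\lambda\varepsilon$, where $\lambda=C\ln^6(3+B/c_{\min})$ and $C$ is large. The cost is at most $B$, and the accuracy is as claimed. ∎

**Proof of Theorem 5.** The argument for Theorem 2 shows that error $\varepsilon/4$ requires at least $2t^2\mathrm{Ent}(t)/(3\varepsilon^2)$ expected queries, for every $t\ge\varepsilon$. Taking $\varepsilon=r/2$ gives the lower bound.

For the upper bound, choose finitely many functionals of norm one whose maximum is at least half the norm on the range of $T$. Let $\mathcal V$ consist of their compositions with $T$. For every $\lambda\ge1$, condition (2) holds with parameters $(n/\lambda^2,\ 2\lambda r)$. Apply Proposition 6 with $\lambda=C\ln^5(n+3)$, and output $T\hat\theta$ for a point $\hat\theta$ of the cube that best fits the estimates in the maximum norm. ∎

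### A.4 Proof of Theorem 4

Let $n_a$ be the expected number of labels of profile $a$ that the test buys under $\theta^\circ$. Then $\sum_an_ac(a)\le4V$. Let $g_0$ attain $\bar c$, and put
$$h=\frac{16\varepsilon}{\alpha^2},\qquad z_g=\frac{b_g}{p_{1|g}}-\frac{b_{g_0}}{p_{1|g_0}}.$$
Since $\Delta=0$ at $\theta^\circ$, equation (1) gives, for every $\theta$,
$$\frac1{\rho_{1|g}}-\frac1{\rho_{1|g_0}}=\tfrac12\langle z_g,\theta-\theta^\circ\rangle .$$

We claim that $\Phi_{hn}(z_g)\le h$ for all $g$. Otherwise (4) gives $u\in Q$ with $\langle z_g,u\rangle=h$ and $\sum_an_au_a^2\le1$. Take $\theta=\theta^\circ+u/4$. All rates are at least $\alpha$, so $\Delta\ge\alpha^2h/8>\varepsilon$ at $\theta$.

However, the KL divergence between the transcripts under $\theta^\circ$ and $\theta$ is at most
$$\sum_an_a\frac{(u_a/4)^2}{1-\theta_a^2}\le\frac17.$$
A test with both error probabilities at most $1/4$ requires divergence at least $\frac12\ln3$. This proves the claim.

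Let $n'=b_{g_0}/(\alpha h)^2$. Then $\Phi_{hn'}(b_{g_0}/p_{1|g_0})\le h$. With $\tau=h(n+n')$, inequality (3) gives
$$\Phi_\tau(b_g)\le\Phi_\tau(b_g/p_{1|g})\le4h\qquad\text{for every }g.$$

Put $R=\ln(8|\mathcal G|)$, and apply Lemma 11 with $\sigma=R(n+n')$ and $\beta=h/R$. With probability at least $3/4$, every $\langle b_g,\theta\rangle$ is estimated to within $9h$. Every rate is then estimated to within $9h/(2\alpha)=72\varepsilon/\alpha^3$. The cost is at most $R(4V+\bar c/\varepsilon^2)$. ∎
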